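\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Inference for Poisson-Laguerre tessellations from a single test line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Poisson-Laguerre tessellation of $\RR^3$ of which nothing is observed except the points where one line crosses the cell boundaries. These points do not determine the generators of the cells. We prove that the joint law of four consecutive chord lengths nevertheless determines the distribution function $H$ of the weights, up to the shift which leaves the tessellation unchanged. This holds for every non-zero locally finite weight measure on a half-line. We construct an estimator which is strongly consistent in the same generality. We also show that the problem is severely ill-posed: over a Lipschitz class, the minimax risk for a test line of length $n$ lies between two negative powers of $\log n$.
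\end{abstract}

\section{Introduction}
One of the simplest ways to measure a polycrystal or a foam is to lay a test line over it and record where the line passes from one cell to the next. This is the linear intercept method of stereology, see \cite{Chiu2013}. The mean length of the resulting chords determines the area of cell boundary per unit volume. Such materials are often modelled by Laguerre tessellations, and one would like to know how much more of the three-dimensional model can be learned from the chords.

In this paper we answer this question for Poisson-Laguerre tessellations \cite{Lautensack2008}, \cite{Gusakova2024}. These are generated by a Poisson process of weighted points in $\RR^3\times[0,\infty)$, and their only parameter is the distribution function $H$ of the weights. The forward problem is well understood. Chord length and contact distributions were computed in \cite{Muche1992} for the Voronoi case, and the linear contact distribution for the Laguerre case is given in \cite{Lautensack2008}. Sections of the tessellation are again of Poisson-Laguerre type \cite{Gusakova2023}, \cite{Gusakova2024}. The one-dimensional model also describes shocks in Burgers turbulence, and multi-point formulas for it can be found in \cite{Bauer1998} and \cite{Valageas2025}.

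The nonparametric inverse problem was posed by van der Jagt, Jongbloed and Vittorietti \cite{vdJagt2025}. They obtain consistent estimators from a tessellation of dimension at least two, or from a planar section of a spatial tessellation, provided that the weighted generators of the observed cells are known. Functional central limit theorems for such data are proved in \cite{Bhattacharjee2026}. Generators are not physical objects, however, and cannot be seen in an image. This is addressed in \cite{vdJagt2026}. There it is shown that in dimension at least two the cells determine their generators up to finitely many parameters, and a method for estimating these parameters is given. Consistency of the resulting estimators of the weight distribution is left open.

On a line this rigidity is absent. Given finitely many consecutive chords, \emph{any} increasing sequence can serve as the positions of their generators, since the weights can be chosen one by one to put the boundaries in the right places. Hence none of the methods above applies. To our knowledge it was not known whether linear intercepts identify $H$ at all.

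We prove three results. First, the joint law of four consecutive chords determines $H$ up to a shift, and therefore determines the entire law of the spatial tessellation (Theorem \ref{thm_ident}). No smoothness or growth condition is needed. The idea is that a very long chord acts as a mirror. Its generator lies close to its midpoint, and the generator of the next chord lies close to the reflection of that midpoint in the common endpoint. Two such mirrors reveal the positions of two adjacent generators, and the boundary between these two then reveals the difference of their weights. Second, we give an estimator which is strongly consistent for every $H$ (Theorem \ref{thm_consistency}). Third, the minimax risk over a Lipschitz class lies between $c/(\log n\log\log n)$ and $C/(\log n)^{1/54}$, where $n$ is the length of the test line (Theorem \ref{thm_minimax}). So no estimator attains a polynomial rate uniformly over this class. We do not determine the exact power of the logarithm.

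Section \ref{sec_prelim} fixes notation, and section \ref{sec_lines} gives the density of four consecutive chords. Identifiability is proved in section \ref{sec_ident}. The estimator is treated in section \ref{sec_estimator} and the rates in section \ref{sec_rates}. Three technical proofs are collected in Appendix \ref{app}.

\section{Preliminaries}\label{sec_prelim}
Let $\cH$ be the set of non-decreasing, right-continuous functions $H:\RR\to[0,\infty)$ which vanish on $(-\infty,0)$ and are not identically zero. They need not be bounded. We say that $H_j\to H$ vaguely if $H_j(t)\to H(t)$ at every continuity point of $H$. The letters $c$ and $C$ denote positive constants which may change from line to line.

For $H\in\cH$ let $\Psi$ be a Poisson process on $\RR^3\times[0,\infty)$ with intensity measure $\mathrm{d}x\dd H(h)$. The cell of a generator $(x,h)\in\Psi$ consists of all $y\in\RR^3$ such that
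\[\Vert y-x\Vert^2+h\le \Vert y-x'\Vert^2+h' \quad\text{for all } (x',h')\in\Psi.\]
The non-empty cells form the Poisson-Laguerre tessellation. Adding a constant to all weights changes no cell, so $H$ can at best be recovered up to a shift of its argument. We call $H$ \emph{normalized} if $H(t)>0$ for all $t>0$. Every $H\in\cH$ has exactly one normalized shift in $\cH$.

We use the multivariate Mecke equation, see chapter 4 in \cite{Last2018}. For a Poisson process $\eta$ with diffuse intensity measure $\lambda$ and measurable $g\ge0$ it states that
\[\EE\sum_{\xi_1,\dots,\xi_k\in\eta \text{ distinct}} g\big(\xi_1,\dots,\xi_k,\eta\setminus\{\xi_1,\dots,\xi_k\}\big)=\int \EE\, g(\xi_1,\dots,\xi_k,\eta)\,\lambda^k(\mathrm{d}\xi).\]

\section{Linear sections of Poisson-Laguerre tessellations}\label{sec_lines}
We take the first coordinate axis as the test line. As in \cite{Gusakova2024} and \cite{vdJagt2025}, we map a generator with position $(\mathrm{x}_1,\mathrm{x}_2,\mathrm{x}_3)$ and weight $h$ to $(\mathrm{x}_1,h+\mathrm{x}_2^2+\mathrm{x}_3^2)$. The image $\eta$ of $\Psi$ is a Poisson process on $\RR\times[0,\infty)$ with intensity measure $f(h)\dd x\dd h$, where $f=\pi H$. We write:
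\[F(t):=\int_{-\infty}^t f(h)\dd h,\qquad K(u):=\int_\RR F(u-x^2)\dd x=\frac{4\pi}{3}\int (u-h)_+^{3/2}\dd H(h).\]
The function $F$ is convex, vanishes on $(-\infty,0]$ and eventually grows at least linearly. Moreover, $f(t)\le F(t+1)$ for all $t$.

A point $(x,h)\in\eta$ is identified with the parabola $y\mapsto (y-x)^2+h$. The lowest parabola at $y$ is the \emph{owner} of $y$, and its value is the \emph{level} at $y$. The level at a fixed point is at least $u$ with probability $e^{-K(u)}$. The owner changes at the \emph{cut points} $\dots<Y_0<Y_1<\dots$, which are the points where the line crosses a cell boundary. The intervals between them are the \emph{chords}. Our data are the cut points in $[0,n)$, with $n$ a positive integer.

\begin{definition}[Four-chord function]
Let $r\in[1,\infty)^4$. A cut point $Y_i$ is of \emph{type} $r$ if
\[Y_{i-1}-Y_{i-2}>r_1,\quad Y_i-Y_{i-1}>r_2,\quad Y_{i+1}-Y_i>r_3,\quad Y_{i+2}-Y_{i+1}>r_4.\]
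Let $X_k(r)\in\{0,1\}$ be the number of cut points of type $r$ in $[k,k+1)$, and define $S_H(r):=\EE X_0(r)$.
\end{definition}

If the cut points have finite intensity, then $S_H$ is this intensity times the joint survival function of four typical consecutive chords.

We now compute $S_H$ when both outer chords are required to be longer than $2A$. Let $A\ge2$ and $a,b\ge3$, and put $\ell=A+a$ and $\ell'=A+b$. For $h,h',u\ge0$ and $\zeta,\zeta'\in\RR$ define:
\begin{align*}
(y_0,\dots,y_4)&:=(-\ell-2A,\,-\ell,\,0,\,\ell',\,\ell'+2A),\\
(u_0,\dots,u_4)&:=\big(h+(A-\zeta)^2,\,h+(A+\zeta)^2,\,u,\,h'+(A+\zeta')^2,\,h'+(A-\zeta')^2\big).
\end{align*}
For $i=1,\dots,4$ let $(x_i,h_i)$ be the parabola through $(y_{i-1},u_{i-1})$ and $(y_i,u_i)$. In order, these are
\[(-\ell-A-\zeta,\,h),\qquad(-\alpha,\,u-\alpha^2),\qquad(\beta,\,u-\beta^2),\qquad(\ell'+A+\zeta',\,h'),\]
where
\begin{equation}
\alpha=a+\frac{u-a^2-2A\zeta-h-\zeta^2}{2\ell},\qquad \beta=b+\frac{u-b^2-2A\zeta'-h'-\zeta'^2}{2\ell'}.\label{eq_alpha}
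\end{equation}
Finally, let:
\begin{align*}
\Lambda&:=\int_\RR F\Big(\max_{0\le j\le4}\big(u_j-(x-y_j)^2\big)\Big)\dd x,\\
\Pi&:=\frac{2(x_2-x_1)_+(x_3-x_2)_+(x_4-x_3)_+}{\ell\ell'},\\
J_A(a,b)&:=\int \Pi\, f(h)f(h_2)f(h_3)f(h')\,e^{-\Lambda}\dd u\dd h\dd\zeta\dd h'\dd\zeta'.
\end{align*}

\begin{lemma}\label{lem_density}
For $a_0,b_0\ge3$:
\[S_H(2A,A+a_0,A+b_0,2A)=\int_{a_0}^\infty\int_{b_0}^\infty J_A(a,b)\dd b\dd a.\]
\end{lemma}

\begin{proof}
Take four points $(x_i,h_i)\in\eta$ with $x_1<\dots<x_4$. Let $y_i$ be the crossing point of parabolas $i$ and $i+1$, and put $y_0=y_1-2A$ and $y_4=y_3+2A$. Let $u_j$ be the value at $y_j$ of the lower envelope of the four parabolas. Up to a null set, they own four consecutive chords, the outer ones longer than $2A$, if and only if $y_1<y_2<y_3$ and no other parabola goes below this envelope on $[y_0,y_4]$. The difference of two parabolas is affine, so it suffices to check the latter condition at $y_0,\dots,y_4$. In the Mecke equation it therefore has probability $e^{-\Lambda}$.

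To change variables, consider for $j\in\{i-1,i\}$ the one-forms
\[\omega_{i,j}:=\mathrm{d}h_i-2(y_j-x_i)\dd x_i=\mathrm{d}u_j-2(y_j-x_i)\dd y_j.\]
Up to sign, $\omega_{i,i-1}\wedge\omega_{i,i}=2(y_i-y_{i-1})\dd x_i\wedge \mathrm{d}h_i$ and $\omega_{i,i}\wedge\omega_{i+1,i}=2(x_{i+1}-x_i)\dd y_i\wedge \mathrm{d}u_i$. Computing the product of all eight forms in these two ways gives:
\[\prod_{i=1}^4\mathrm{d}x_i\dd h_i=\frac{\prod_{i=1}^3 2(x_{i+1}-x_i)}{\prod_{i=1}^4 2(y_i-y_{i-1})}\dd y_1\dd y_2\dd y_3\dd u_0\cdots\mathrm{d}u_4.\]
The result follows by substituting $\mathrm{d}u_0\dd u_1=4A\dd h\dd\zeta$ and $\mathrm{d}u_3\dd u_4=4A\dd h'\dd\zeta'$, and integrating over $y_2\in[0,1)$.
\end{proof}

\section{Identifiability via long chords}\label{sec_ident}
\subsection{Long chords as mirrors}
Throughout this section $H$ is normalized. We call the pairs $(h,\zeta)$ and $(h',\zeta')$ the \emph{mirrors}. By (\ref{eq_alpha}), if $A$ is large and both mirrors are close to $(0,0)$, then the two inner generators are located close to $-a$ and $b$. We must show that these configurations dominate $J_A$. The difficulty is that the two mirrors could lower $\Lambda$ by sharing part of their empty regions. We deal with this by charging each mirror only for an interval of its own, and by using the convexity of $F$. Define:
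\[V_A(h,\zeta):=\int_{-2A-1}^{2A+1}F\big(h+\zeta^2-s^2+2A|s+\zeta|\big)\dd s,\qquad U_A(t):=V_A(t,0).\]
Let $\mu_A$ be the probability measure $Z_A^{-1}f(h)e^{-V_A(h,\zeta)}\dd h\dd\zeta$. The normalizing constant $Z_A$ is finite by the proof of Lemma \ref{lem_mirror} below. With $V=V_A(h,\zeta)$ and $V'=V_A(h',\zeta')$ we have:
\begin{equation}
\frac{J_A(a,b)}{Z_A^2}=\iint\Big(\int_0^\infty I(u)\dd u\Big)\mathrm{d}\mu_A\dd\mu_A,\qquad I(u):=\Pi\,f(h_2)f(h_3)\,e^{-(\Lambda-V-V')}.\label{eq_rep}
\end{equation}
We also need the functions:
\[w(h,\zeta):=\frac{\sqrt{u_1}}{A}\Big(1+f\big(u_1-(A+1)^2\big)\Big),\qquad T(h,q):=\int_q^\infty F(h+q^2-s^2)\dd s.\]
For $q>0$ we have $0\le T(h,q)\le h_+F(h)/(2q)$.

\begin{lemma}\label{lem_bounds}
Write $t=h+\zeta^2$, $w=w(h,\zeta)$ and $w'=w(h',\zeta')$.
\begin{enumerate}
\item[(i)] $U_A(t)\le V\le U_A(t+2A|\zeta|)$, and $w\le(1+\sqrt t)(1+V)$.
\item[(ii)] We have
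\[I(u)\le16\,ww'\sqrt u\,\big(1+F(u-1)\big)^2\exp\Big(-\int_{1-a}^{b-1}F(u-x^2)\dd x\Big)\le Cww'\sqrt u\,e^{-F(u-1)},\]
where $C$ is an absolute constant.
\item[(iii)] If $x_1<\dots<x_4$ and $u_0,u_1,u_3,u_4\le(A+1)^2$, then:
\[\Lambda-V-V'=\int_{-\alpha}^{\beta}F(u-x^2)\dd x-T(h_2,\ell-\alpha)-T(h_3,\ell'-\beta).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound for $V$ follows from $|s+\zeta|\le|s|+|\zeta|$. For the lower bound, average the integrand over $s$ and $-s$, and use the convexity of $F$ together with $|s+\zeta|+|s-\zeta|\ge2|s|$.

Put $\phi_j(x)=u_j-(x-y_j)^2$. With $x=y_1-A+s$, the argument of $F$ in the definition of $V$ equals $\max\{\phi_0(x),\phi_1(x)\}$. Integrating only over $|x-y_1|\le1/2$ gives $V\ge F(u_1-1/4)\ge f(u_1-(A+1)^2)$. Since $\sqrt{u_1}\le A+\sqrt t$, the bound for $w$ follows.

(ii) In terms of $x$, the interval of integration of $V$ ends at $1-a$. By symmetry, the one of $V'$ starts at $b-1$. Hence:
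\[\Lambda-V-V'\ge\int_{1-a}^{b-1}F(u-x^2)\dd x\ge2F(u-1).\]
We may assume $h_2,h_3\ge0$. Then $x_i$ and $x_{i+1}$ lie within distance $\sqrt{u_i}$ of $y_i$, so $\Pi\le16\sqrt{u_1uu_3}/A^2$. If $\alpha\ge2$, then $f(h_2)\le f(u-4)\le F(u-1)$. Otherwise $\ell-\alpha>A+1$, and $h_2=u_1-(\ell-\alpha)^2\le u_1-(A+1)^2$. In both cases
\[f(h_2)\le\big(1+F(u-1)\big)\big(1+f(u_1-(A+1)^2)\big).\]
The factor $f(h_3)$ is treated in the same way.

(iii) The function $\phi_j-\phi_{j-1}$ is affine and increasing, and it vanishes at $x_j$. So $\phi_j$ is the largest of the five functions on $[x_j,x_{j+1}]$, where $x_0=-\infty$ and $x_5=\infty$. By assumption, $F(\max\{\phi_0,\phi_1\})$ vanishes outside the interval of integration of $V$. The part of $\Lambda$ to the left of $x_2$ therefore equals $V-\int_{x_2}^\infty F(\phi_1(x))\dd x=V-T(h_2,\ell-\alpha)$. The part to the right of $x_3$ is analogous.
\end{proof}

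\begin{lemma}\label{lem_mirror}
For every $A\ge 2$ the integral $\int w\dd\mu_A$ is finite. For every $\varepsilon\in(0,1/4)$:
\[\lim_{A\to\infty}\int_{\{h+\zeta^2>\varepsilon\}}w\dd\mu_A=0,\qquad \lim_{A\to\infty}\mu_A(h+\zeta^2>\varepsilon)=0.\]
\end{lemma}

\begin{proof}
Constants may depend on $H$ and $\varepsilon$. If $h\le\varepsilon/4$ and $|\zeta|\le\varepsilon/(12A)$, then $V\le U_A(\varepsilon/2)$ by Lemma \ref{lem_bounds}(i). Therefore $Z_A\ge cA^{-1}e^{-U_A(\varepsilon/2)}$.

Let $t=h+\zeta^2>\varepsilon$ and $E=U_A(t)-U_A(\varepsilon/2)$. The function $U_A$ is convex and $U_A(-A^2)=0$. This gives $E\ge U_A(t)(t-\varepsilon/2)/(t+A^2)$, so that $U_A(t)\le CA^2E$. Since $2A|s|-s^2\ge0$ for $|s|\le2A$, convexity of $F$ also gives:
\[E\ge4A\big(F(t)-F(\varepsilon/2)\big)\ge2AF(t).\]
As $v\mapsto(1+v)e^{-v}$ decreases on $[0,\infty)$, Lemma \ref{lem_bounds}(i) yields:
\[\max\{1,w\}e^{-V}\le(1+\sqrt t)\big(1+U_A(t)\big)e^{-U_A(t)}\le CA^2(1+\sqrt t)\,e^{-U_A(\varepsilon/2)}e^{-AF(t)}.\]
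The image of the measure $f(h)\dd h\dd\zeta$ under $(h,\zeta)\mapsto t$ is $\mathrm{d}K(t)$. Both quantities in the limits are thus bounded by:
\[CA^3e^{-(A-1)F(\varepsilon)}\int_\varepsilon^\infty(1+\sqrt t)\,e^{-F(t)}\dd K(t).\]
For $t\ge\varepsilon$ we have $t\le CF(t)$ and $K(t)\le2\sqrt tF(t)\le CF(t)^{3/2}$. So the integrand is at most $C\exp(-cK(t)^{2/3})$, and the integral is finite because $K$ is continuous. As $F(\varepsilon)>0$, the bound tends to zero. Finally, $w\le2$ on $\{t\le\varepsilon\}$.
\end{proof}

\begin{lemma}\label{lem_limit}
The function $J_A$ is continuous on $[3,\infty)^2$. For all $a,b\ge3$ we have $\lim_{A\to\infty}Z_A^{-2}J_A(a,b)=8(a+b)G(a,b)$, where:
\[G(a,b):=\int_0^\infty f(u-a^2)f(u-b^2)\exp\Big(-\int_{-a}^bF(u-x^2)\dd x\Big)\mathrm{d}u\in(0,\infty).\]
\end{lemma}

\begin{proof}
The function $f$ has at most countably many discontinuities. Continuity of $J_A$ therefore follows from (\ref{eq_rep}) by dominated convergence, using Lemma \ref{lem_bounds}(ii) and Lemma \ref{lem_mirror}.

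Choose $\varepsilon_A\downarrow0$ so slowly that the limits in Lemma \ref{lem_mirror} hold with $\varepsilon=\varepsilon_A$. Call a mirror good if $h+\zeta^2\le\varepsilon_A$. By Lemma \ref{lem_bounds}(ii), the pairs of mirrors which are not both good contribute $o(1)$ to (\ref{eq_rep}).

Now let $A\to\infty$ along any sequence of good pairs, with $u$ fixed. By (\ref{eq_alpha}), $\alpha\to a$, $\beta\to b$ and $\Pi\to8(a+b)$. Lemma \ref{lem_bounds}(iii) applies, and both terms involving $T$ tend to zero. So for almost every $u$, $I(u)$ converges to $8(a+b)$ times the integrand of $G$. Since $w,w'\le2$, Lemma \ref{lem_bounds}(ii) provides an integrable majorant. Hence $\int I(u)\dd u\to8(a+b)G(a,b)$ uniformly over good pairs, and these have probability tending to one.
\end{proof}

\subsection{An inversion formula}
By Lemmas \ref{lem_density} and \ref{lem_limit}, $J_A$ is a continuous density which is determined by $S_H$. We can now prove the main result.

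\begin{theorem}[Identifiability]\label{thm_ident}
Let $H\in\cH$ be normalized. For all $\tau\ge0$ and $\sigma>0$:
\begin{equation}
\frac{H(\tau)}{H(\sigma)}=\lim_{a\to\infty}\lim_{A\to\infty}\frac{J_A\big(a,\sqrt{a^2-\tau}\big)}{J_A\big(a,\sqrt{a^2-\sigma}\big)}.\label{eq_inversion}
\end{equation}
If $\tilde H\in\cH$, and $S_{\tilde H}$ is a positive multiple of $S_H$ on $[r_0,\infty)^4$ for some $r_0\geq 1$, then $\tilde H$ is a shift of $H$.
\end{theorem}

\begin{proof}
Write $b_\tau=\sqrt{a^2-\tau}$. Substituting $u=a^2+h$ gives:
\[G(a,b_\tau)=\int_0^\infty f(h)f(h+\tau)e^{-M_\tau(h)}\dd h,\qquad M_\tau(h):=\int_{-a}^{b_\tau}F(a^2+h-x^2)\dd x.\]
Fix $\varepsilon>0$ and put $d_a=\int_0^\varepsilon f(h)e^{-M_0(h)}\dd h$, so that $d_a\ge F(\varepsilon/2)e^{-M_0(\varepsilon/2)}$. For $h\le\varepsilon$:
\begin{equation}
0\le M_0(h)-M_\tau(h)\le\frac{\tau}{a}F(\varepsilon+\tau).\label{eq_M}
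\end{equation}
If $a$ is large, then $a^2-x^2\ge\tau+1$ for $|x|\le a/2$. By convexity, for $h>\varepsilon$:
\[M_\tau(h)-M_\tau(\varepsilon/2)\ge a\Delta(h),\qquad\Delta(h):=F(h+\tau+1)-F(\varepsilon/2+\tau+1)>0.\]
The range $h>\varepsilon$ thus contributes at most
\[e^{-M_\tau(\varepsilon/2)}\int_\varepsilon^\infty F(h+\tau+1)^2e^{-a\Delta(h)}\dd h=o(d_a)\]
to $G(a,b_\tau)$, by (\ref{eq_M}) and dominated convergence. Using (\ref{eq_M}) once more, all limit points of $G(a,b_\tau)/d_a$ lie in $[f(\tau),f(\tau+\varepsilon)]$. The same holds for $\sigma$. We divide, let $\varepsilon\downarrow0$ and use the right-continuity of $f=\pi H$. Together with Lemma \ref{lem_limit} this proves (\ref{eq_inversion}).

For the second statement we may normalize $\tilde H$, and we mark all its associated quantities with a tilde. For large $A$ the ratio $\tilde J_A/J_A$ does not depend on $(a,b)$. By (\ref{eq_inversion}), $\tilde H=\lambda H$ for some $\lambda>0$. By Lemma \ref{lem_limit}, $\tilde G/G$ is a positive constant. Suppose that $\lambda>1$. Since $M_0(h)\ge M_0(0)=K(a^2)$:
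\[\frac{\tilde G(a,a)}{G(a,a)}\le\lambda^2e^{-(\lambda-1)K(a^2)}\to0\quad\text{as }a\to\infty.\]
This is a contradiction. Interchanging $H$ and $\tilde H$ excludes $\lambda<1$.
\end{proof}

\begin{remark}
Identifiability extends to $\RR^d$ for every $d\ge3$. A three-dimensional section containing the test line is a Poisson-Laguerre tessellation, whose weight distribution results from $d-3$ Abel transforms. These are injective and commute with shifts, see section 6 in \cite{vdJagt2025}. The proof does not cover general planar tessellations, for which $F$ need not be convex, or weights which are unbounded from below. We do not know whether fewer than four chords suffice.
\end{remark}

\section{Inference via the four-chord function}\label{sec_estimator}
\subsection{Definition of an estimator}
The empirical counterpart of $S_H$ is:
\[\hat S_n(r):=\frac1n\,\#\{i: Y_i\text{ is of type }r,\ Y_{i-2}\ge0,\ Y_{i+2}<n\}.\]
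It only uses the cut points in $[0,n)$. In the next two lemmas, which are proved in Appendix \ref{app}, the supremum norm is taken over $[1,\infty)^4$.

\begin{lemma}\label{lem_empirical}
Suppose $H(t_0)\ge c_0>0$. Then $\EE\Vert\hat S_n-S_H\Vert_\infty\le Cn^{-1/6}$, where $C$ depends only on $t_0$ and $c_0$. Moreover, $n^{1/14}\Vert\hat S_n-S_H\Vert_\infty\to0$ almost surely.
\end{lemma}

\begin{lemma}\label{lem_continuity}
If $H_j,H\in\cH$ and $H_j\to H$ vaguely, then $\Vert S_{H_j}-S_H\Vert_\infty\to0$.
\end{lemma}

We use the minimum distance method of \cite{Wolfowitz1957}. Because $\cH$ is not compact and shifts are invisible, we add a criterion which pushes the estimate to the left:
\[\Gamma(H):=\int_0^\infty e^{-t}\min\{H(t),1\}\dd t.\]
This functional is vaguely continuous, and $\Gamma(H(\cdot-s))=e^{-s}\Gamma(H)$ for $s\ge0$. Let $\mathcal{D}$ be an enumerated, vaguely dense subset of $\cH$. For instance, one may take the step functions with finitely many jumps, of rational sizes and at rational locations.

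\begin{definition}[Linear intercept estimator]
Let $\mathcal{D}_n:=\{\tilde H\in\mathcal{D}:\Vert S_{\tilde H}-\hat S_n\Vert_\infty<n^{-1/14}\}$. Define $\hat H_n$ as the first element of $\mathcal{D}_n$ for which $\Gamma$ is within $1/n$ of its supremum over $\mathcal{D}_n$. If $\mathcal{D}_n$ is empty, take the first element of $\mathcal{D}$.
\end{definition}

\subsection{Consistency}
\begin{theorem}[Consistency of $\hat H_n$]\label{thm_consistency}
Let $H\in\cH$ be normalized. With probability one, $\hat H_n(t)\to H(t)$ at every continuity point $t$ of $H$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_empirical}, almost surely $\Vert S_H-\hat S_n\Vert_\infty<n^{-1/14}$ for all large $n$. Fix such a realization. For these $n$, Lemma \ref{lem_continuity} shows that $H$ is a vague limit of elements of $\mathcal{D}_n$. Hence:
\[\Vert S_{\hat H_n}-S_H\Vert_\infty\to0,\qquad\liminf_{n\to\infty}\Gamma(\hat H_n)\ge\Gamma(H)>0.\]
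Next we show that $\hat H_n(t)$ is bounded in $n$ for each $t\ge0$. Put $\rho=1+2\sqrt{t+1}$ and $r=(1,1,\rho,1)$. If $X_0(r)=1$, then $[1,\rho]$ has a single owner, so the level at $1$ or at $\rho$ is at least $t+1$. For every $\tilde H\in\cH$ we conclude that:
\[S_{\tilde H}(r)\le2e^{-\tilde K(t+1)}\le2e^{-\tilde H(t)}.\]
By Lemmas \ref{lem_density} and \ref{lem_limit} we have $S_H(r)>0$, and the claim follows.

By Helly's theorem, every subsequence of $(\hat H_n)$ has a further subsequence with a vague limit $H_\infty$. It satisfies $\Gamma(H_\infty)\ge\Gamma(H)$, so $H_\infty\in\cH$, and $S_{H_\infty}=S_H$ by Lemma \ref{lem_continuity}. Theorem \ref{thm_ident} gives $H_\infty=H(\cdot-s)$, with $s\ge0$ because $H$ is normalized. The inequality for $\Gamma$ forces $s=0$.
\end{proof}

\section{Rates of convergence}\label{sec_rates}
Fix $B\ge4$. Let $\cH_B$ consist of all $H\in\cH$ which are $B$-Lipschitz on $\RR$, constant on $[B,\infty)$, and satisfy $H(B)\ge1/B$. As loss we use the supremum distance modulo shifts, which is a pseudometric:
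\[D(H,\tilde H):=\inf_{s\in\RR}\Vert H-\tilde H(\cdot+s)\Vert_\infty.\]
In this section all constants depend only on $B$.

\begin{theorem}[Minimax risk]\label{thm_minimax}
For all sufficiently large $n$:
\[\frac{c}{\log n\,\log\log n}\le\inf_{\bar H_n}\sup_{H\in\cH_B}\EE\, D(\bar H_n,H)\le\frac{C}{(\log n)^{1/54}},\]
where the infimum is taken over all estimators based on the cut points in $[0,n)$.
\end{theorem}

\subsection{The upper bound}
We need a quantitative version of (\ref{eq_inversion}). Normalizing does not lead out of $\cH_B$, so let $H\in\cH_B$ be normalized and put $\gamma=\pi H(B)\in[\pi/B,\pi B^2]$. For large $a$ set $A=a^9$, $\delta=a^{-5/2}$ and $b_\tau=\sqrt{a^2-\tau}$, and define:
\[\Theta_a(\tau):=\int_{[a,a+\delta]\times[b_\tau,b_\tau+\delta]}J_A.\]
By Lemma \ref{lem_density} this is a signed sum of four values of $S_H$. Let $\rho_a$ be the probability measure proportional to $f(h)e^{-2\gamma ah}\dd h$. The following lemma is proved in Appendix \ref{app}.

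\begin{lemma}\label{lem_expansion}
There are numbers $N_a=N_a(H)>0$ such that, uniformly in $H$ and in $|\tau|\le B+1$, as $a\to\infty$:
\[\Theta_a(\tau)=N_a\Big(\int f(h+\tau)\,\rho_a(\mathrm{d}h)+O(a^{-1/2})\Big),\qquad\log N_a=-\frac{16}{3}\gamma A^3+O(A).\]
\end{lemma}

\begin{lemma}\label{lem_stability}
Let $H,\tilde H\in\cH_B$ and let $\varepsilon>0$ be small enough. If $\Vert S_H-S_{\tilde H}\Vert_\infty\le\varepsilon$, then $D(H,\tilde H)\le C(\log(1/\varepsilon))^{-1/54}$.
\end{lemma}

\begin{proof}
Let $a_*=c(\log(1/\varepsilon))^{1/27}$. If $c$ is small, then $4\varepsilon\le a^{-1/2}\min\{N_a,\tilde N_a\}$ for all $a\in[a_*,2a_*]$. Let $m(a)$ be the mean of $\rho_a$. Since $f$ is constant on $[B,\infty)$, we have $0\le m(a)\le B+1$ for large $a$. Also, $m'(a)=-2\gamma\operatorname{Var}(\rho_a)$. Integrating over $[a_*,2a_*]$, we find an $a$ in this interval with $\operatorname{Var}(\rho_a)+\operatorname{Var}(\tilde\rho_a)\le C/a$. Let $m$ and $\tilde m$ be the two means for this $a$. Lemma \ref{lem_expansion} and the Lipschitz condition give, for $|\tau|\le B+1$:
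\[N_a\big(f(m+\tau)+O(a^{-1/2})\big)=\tilde N_a\big(\tilde f(\tilde m+\tau)+O(a^{-1/2})\big).\]
Taking $\tau=B$ yields $N_a/\tilde N_a=\tilde\gamma/\gamma+O(a^{-1/2})$. In particular $\log(N_a/\tilde N_a)=O(1)$, so $\gamma-\tilde\gamma=O(A^{-2})$, and in turn $N_a/\tilde N_a=1+O(a^{-1/2})$. Thus $f(m+\tau)-\tilde f(\tilde m+\tau)=O(a^{-1/2})$ for $|\tau|\le B+1$. Both functions of $\tau$ are constant on either side of this interval, so $D(H,\tilde H)\le Ca^{-1/2}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm_minimax}]
Enumerate a uniformly dense subset of $\cH_B$. Let $\bar H_n$ be its first element which minimizes $\Vert S_{\bar H_n}-\hat S_n\Vert_\infty$ up to $1/n$. By Lemma \ref{lem_continuity}, $\Vert S_{\bar H_n}-S_H\Vert_\infty\le2\Vert\hat S_n-S_H\Vert_\infty+1/n$. By Lemma \ref{lem_empirical} this exceeds $n^{-1/12}$ with probability $O(n^{-1/12})$. On that event we use $D\le B^2$, and otherwise we use Lemma \ref{lem_stability}.
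\end{proof}

\subsection{The lower bound}
The lower bound comes from the invariance under shifts. We add a rapid oscillation to a smooth function $H$. Changing the phase of the oscillation has the same effect on the data as shifting the smooth part by a tiny amount. The law of a short stretch of data is therefore both periodic and slowly varying in the phase, which makes it nearly constant. Regeneration then carries this over to a long test line.

Let $N=\lceil\log n\rceil\ge3$, $M=8\log N$ and $\omega=C_2N\log N\ge7$, where $C_2$ is chosen later. Fix a smooth probability density $g_0$ supported in $[0,1/2]$. As in section 1.3 of \cite{Hormander1990}, let $g$ be the convolution of $g_0$ with the uniform densities on $[0,1/(4j\log N)]$, $j=1,\dots,N$. Then $g$ is supported in $[0,1]$, and $\Vert g^{(j)}\Vert_\infty\le\Vert g_0^{(j)}\Vert_\infty$ for all $j$. Placing one derivative on each of the first $j$ uniform densities gives:
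\begin{equation}
\Vert g^{(j)}\Vert_\infty\le\Vert g_0\Vert_\infty\, j!\,M^j,\qquad0\le j\le N.\label{eq_g}
\end{equation}
Let $H_*\in\cH$ have derivative $g*\mathbf{1}_{[0,3]}$, which equals one on $[1,3]$. With $c_*=1/(2\Vert g_0\Vert_\infty+2\Vert g_0'\Vert_\infty)$ define:
\[H_\theta(t):=H_*(t)+\frac{c_*}{\omega}\,g(t-3/2)\sin(\omega t+\theta),\qquad\theta\in\RR.\]
Then $0\le H_\theta'\le2$ and $H_\theta\in\cH_B$. For large $n$ we have:
\begin{equation}
D(H_0,H_\pi)\ge\frac{c_*}{4\omega}.\label{eq_separation}
\end{equation}
Indeed, $\max g\ge1$ and $g$ is uniformly Lipschitz, so $\Vert H_0-H_\pi\Vert_\infty\ge c_*/\omega$. This settles shifts of size at most $c_*/(4\omega)$. For larger shifts we evaluate at $t=5/4$, and use that $H_0$ and $H_\pi$ coincide and have slope one on $[1,3/2]$.

We now describe the Markov structure of the model, which in another form appears in \cite{Valageas2025}. If $(x,h)$ owns the integer $k$, let $z_k=(k-x,h)$. Let $O_k\subset(0,1)$ be the set of cut points in $(k-1,k)$, translated by $1-k$. By the Mecke equation, $z_0$ has density $f(h)e^{-K(p^2+h)}$ at $(p,h)$. Given $z_0=(p,h)$, the other points of $\eta$ form a Poisson process, with the original intensity, on the set of parabolas which lie above the owner at $0$. Those located to the right of the owner play no role on $(-\infty,0]$, and those to the left play no role on $[0,\infty)$.

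Hence $(O_k,z_k)$ is a Markov chain, with a kernel $P(z;\mathrm{d}O,\mathrm{d}z')$ which depends only on the previous state $z$. For $z=(p,h)$, this kernel is the image of the law of a Poisson process with intensity $f(h')\dd x'\dd h'$ on
\[\Xi_z:=\{(x',h')\in\RR\times[0,\infty): x'^2+h'\ge p^2+h,\ (x'-1)^2+h'<(p+1)^2+h\},\]
under a map which does not depend on $f$. We write $P_\theta$ for the kernel belonging to $H_\theta$, and apply the splitting technique of \cite{Nummelin1978}.

The parabolas $(0,2)$, $(1/2,2)$ and $(1,2)$ produce the transition with $z=z'=(0,2)$ and $O=\{1/4,3/4\}$. Let $\mathcal{N}$ be the set of transitions with two cut points $y_1<y_2$ whose six coordinates are within $\varepsilon_0$ of these values. Here $\varepsilon_0$ is a small absolute constant. On $\mathcal{N}$ the three owners $(x_i,h_i)$, $i=0,1,2$, are close to the three parabolas above, and all levels on $[0,1]$ are below $3$. As in Lemma \ref{lem_density}, $P_\theta(z;\cdot)$ has a density on $\mathcal{N}$, and this density is at least
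\[\frac{2(x_1-x_0)(x_2-x_1)}{y_2-y_1}f(h_1)f(h_2)e^{-3K(3)}\ge c.\]
Let $\upsilon$ be the uniform distribution on the pairs $(y_1,y_2)$ allowed in $\mathcal{N}$, and define the probability density
\[\chi(p,h):=\frac{1}{2\varepsilon_0^2}\mathbf{1}\{|p|\le\varepsilon_0\}\,g\Big(\frac{h-2}{\varepsilon_0}\Big).\]
With $q=c\chi$ and $c$ small, the following kernel is non-negative for all $\theta$ and $n$:
\[R_\theta(z;\mathrm{d}O,\mathrm{d}z'):=P_\theta(z;\mathrm{d}O,\mathrm{d}z')-q(z)\,\upsilon(\mathrm{d}O)\,\chi(z')\dd z'.\]
Using independent uniform variables, declare step $k$ a \emph{regeneration} with probability equal to the density of $P_\theta-R_\theta$ with respect to $P_\theta$, evaluated at $(z_{k-1},O_k,z_k)$. After a regeneration the new state has density $\chi$, independently of the observations so far. Cutting $O_1,O_2,\dots$ after each regeneration thus gives independent \emph{blocks}. For each block except the first, its law restricted to blocks of length $k$ is:
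\begin{equation}
\mathcal{B}_{\theta,k}=(\chi R_\theta^{k-1}q)\otimes\upsilon.\label{eq_block}
\end{equation}
In this product the observations are kept and the states are integrated out. For the first block, the initial $\chi$ is replaced by the density of $z_0$.

A parabola located outside $[k-3,k+2]$ exceeds $4$ on $[k-1,k]$. Since levels on $\mathcal{N}$ are below $3$, such parabolas have no influence on whether step $k$ is a regeneration. So these events are independent along steps which are five apart. Each has probability $\EE q(z_0)\ge c$. Therefore:
\begin{equation}
\PP(\text{no regeneration in }m\text{ given consecutive steps})\le(1-c)^{\lfloor m/5\rfloor}.\label{eq_tail}
\end{equation}

\begin{lemma}\label{lem_blocks}
For the first block and for the later blocks, and for all $k\ge1$:
\[\Vert\mathcal{B}_{0,k}-\mathcal{B}_{\pi,k}\Vert_{\mathrm{TV}}\le2^k\Big(\frac{CN\log N}{\omega}\Big)^N,\]
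where $C$ does not depend on $C_2$.
\end{lemma}

\begin{proof}
Let $\theta=\omega\sigma$ with $\sigma\in[0,1]$, and add $\sigma$ to all weights. This does not change the blocks. It replaces $\chi$ and $q$ by $\chi^\sigma(p,h)=\chi(p,h-\sigma)$ and $q^\sigma(p,h)=q(p,h-\sigma)$, and it replaces $f$ by:
\[f^\sigma(t)=\pi H_*(t-\sigma)+\frac{\pi c_*}{\omega}\,g(t-\sigma-3/2)\sin(\omega t).\]
The oscillating factor no longer depends on $\sigma$. By (\ref{eq_g}), for $1\le j\le N$ the derivative $\partial_\sigma^jf^\sigma$ is supported in $[0,5]$ and bounded by $Cj!M^j$.

We use the total variation norm for measures, and its supremum over the starting state for kernels. Call a family $X^\sigma$ \emph{tame} if $\Vert X^\sigma\Vert\le1$ and $\Vert\partial_\sigma^jX^\sigma\Vert\le j!(CM)^j$ for $1\le j\le N$. We show that after the shift all factors in (\ref{eq_block}) are tame. For the measure $\chi^\sigma$, and for the function $q^\sigma$ in the supremum norm, this follows from (\ref{eq_g}).

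Suppose $\xi^\sigma$ takes values in a commutative Banach algebra, and $\Vert\partial_\sigma^j\xi^\sigma\Vert\le Lj!M^j$ for $1\le j\le N$. By Fa\`a di Bruno's formula, $\Vert\partial_\sigma^je^{\xi^\sigma}\Vert/j!$ is at most $\Vert e^{\xi^\sigma}\Vert$ times the coefficient of $v^j$ in $\exp(LMv/(1-Mv))$. Evaluating this series at $v=1/(2M)$ gives:
\begin{equation}
\Vert\partial_\sigma^je^{\xi^\sigma}\Vert\le\Vert e^{\xi^\sigma}\Vert\,e^L\,j!\,(2M)^j,\qquad j\le N.\label{eq_exp}
\end{equation}
First take $\xi^\sigma=-K^\sigma(u)=-2\int f^\sigma(h)(u-h)_+^{1/2}\dd h$, with $L=C\sqrt u$. Since $K^\sigma(u)\ge c(u-5)_+^{3/2}$, the resulting bound is integrable in $(p,h)$ for $u=p^2+h$. So the law of $z_0$ is tame.

Next, consider the section of $\Xi_z$ at a height $h'\in[0,5]$. It is an interval of radius at most $\sqrt{p^2+h}+1$ around $1$, with an interval of radius at least $\sqrt{p^2+h}-\sqrt5$ around $0$ removed. Its length is at most $2(2+\sqrt5)<9$. Thus $\Xi_z\cap\{h'\le5\}$ has area at most $45$ for every $z$. The finite signed measures on finite point configurations form a commutative Banach algebra under superposition. In this algebra the Poisson law with finite intensity measure $\lambda$ on $\Xi_z$ equals $\exp(\lambda-\lambda(\Xi_z)\delta_\emptyset)$, where $\lambda$ is viewed as a measure on one-point configurations. By (\ref{eq_exp}) with $L=C$, the shifted kernel $P^\sigma$ is tame. By Leibniz' rule, so is the sub-Markov kernel $R^\sigma=P^\sigma-q^\sigma\otimes\upsilon\otimes\chi^\sigma$.

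Applying Leibniz' rule to the $k+1$ factors in (\ref{eq_block}) which depend on $\sigma$ yields, for $\theta\in[0,\omega]$:
\[\Vert\partial_\theta^N\mathcal{B}_{\theta,k}\Vert_{\mathrm{TV}}\le\omega^{-N}\binom{N+k}{k}N!\,(CM)^N\le2^k\Big(\frac{CN\log N}{\omega}\Big)^N=:\epsilon_k.\]
For any measurable set $E$ of blocks, $\theta\mapsto\mathcal{B}_{\theta,k}(E)$ is $2\pi$-periodic, and $[0,\omega]$ contains more than a full period. Its Fourier coefficient of order $l\ne0$ is therefore at most $\epsilon_k|l|^{-N}$ in absolute value. Summing over $l$ gives $|\mathcal{B}_{0,k}(E)-\mathcal{B}_{\pi,k}(E)|\le7\epsilon_k$, and the lemma follows by enlarging $C$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm_minimax}]
Let $m=C_1N$, with the integer $C_1$ so large that the bound in (\ref{eq_tail}) is at most $n^{-2}$. By Lemma \ref{lem_blocks} we can then choose $C_2$ such that $\sum_{k\le m}\Vert\mathcal{B}_{0,k}-\mathcal{B}_{\pi,k}\Vert_{\mathrm{TV}}\le n^{-2}$.

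Couple the blocks under $H_0$ and $H_\pi$ maximally, one pair at a time. The data are determined by the blocks which start within the first $n$ steps, and there are at most $n$ of these. Under $H_0$, the probability that one of them is longer than $m$ is at most $1/n$. The probability that the coupling fails at one of length at most $m$ is also at most $1/n$. So the two data sets agree with probability at least $1-2/n$. Le Cam's two-point argument, see chapter 2 in \cite{Tsybakov2009}, and (\ref{eq_separation}) give for every estimator:
\[\EE_{H_0}D(\bar H_n,H_0)+\EE_{H_\pi}D(\bar H_n,H_\pi)\ge\Big(1-\frac2n\Big)\frac{c_*}{4\omega}\ge\frac{c}{\log n\,\log\log n}.\qedhere\]
\end{proof}

\begin{remark}
Additional smoothness does not restore a polynomial rate. If the amplitude $c_*/\omega$ is replaced by $c_*/\omega^s$, for an integer $s\ge1$, then the first $s$ derivatives of $H_\theta$ are uniformly bounded. The same proof gives a lower bound of order $(\log n\log\log n)^{-s}$ over the corresponding class.
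\end{remark}

\appendix
\section{Proofs}\label{app}
We start with a localization which is used in the first two proofs. For $R\ge1$ let $E_k(R)$ be the event that each of the intervals $[k+jR,k+(j+1)R]$, $-10\le j<10$, contains the position of a point of $\eta$ with weight at most $R^2$. Then:
\begin{equation}
\PP\big(E_k(R)^c\big)\le20\,e^{-RF(R^2)}.\label{eq_local}
\end{equation}
On $E_k(R)$ all levels on $[k-10R,k+10R]$ are at most $2R^2$. Every point of this interval is then within distance $\sqrt2R$ of its owner, so no chord covers a length $3R$ of it. Moreover, the cut points in $(k-8R,k+8R)$ are determined by the points of $\eta$ in $Q_k(R):=[k-10R,k+10R]\times[0,2R^2]$. Consequently, $X_k(r)\mathbf{1}_{E_k(R)}$ is a function of $\eta\cap Q_k(R)$.

\begin{proof}[Proof of Lemma \ref{lem_empirical}]
Let $\bar S_n=n^{-1}\sum_{k=0}^{n-1}X_k$. Only the first two and the last two cut points in $[0,n)$ are treated differently by $\hat S_n$, so $\Vert\hat S_n-\bar S_n\Vert_\infty\le4/n$. For $k\ge21$ and $R=k/21$ the sets $Q_0(R)$ and $Q_k(R)$ are disjoint. By (\ref{eq_local}), $|\operatorname{Cov}(X_0(r),X_k(r))|\le Ce^{-ck}$. Hence $\operatorname{Var}\bar S_n(r)\le C/n$, uniformly in $r$.

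The function $S_H$ is the survival function of a measure of mass at most one. By the Mecke equation its marginals have no atoms, since the triples of parabolas which produce a chord of a given length form a null set. Divide each coordinate axis into at most $L$ intervals of marginal mass at most $1/L$. By monotonicity, $\Vert\bar S_n-S_H\Vert_\infty$ is at most $4/L$ plus the largest error on the resulting grid. Its expectation is therefore at most $4/L+CL^2n^{-1/2}$. We choose $L=\lceil n^{1/6}\rceil$.

Since $13(1/6-1/14)>1$, Markov's inequality and the Borel-Cantelli lemma give the almost sure statement along $n=j^{13}$. For $j^{13}\le n<(j+1)^{13}$ we have $\Vert\bar S_n-\bar S_{j^{13}}\Vert_\infty=O(1/j)=O(n^{-1/13})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_continuity}]
Fix $R\ge1$. The functions $\pi H_j$ converge to $f$ in $L^1([0,2R^2])$. So the corresponding Poisson processes, restricted to $Q_0(R)$, converge in total variation. By (\ref{eq_local}), $\limsup_j\Vert S_{H_j}-S_H\Vert_\infty\le40e^{-RF(R^2)}$. Now let $R\to\infty$.
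\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_expansion}]
Throughout, $a$ is large in terms of $B$. Define:
\[\psi_a:=\int_0^\infty f(h)e^{-2\gamma ah}\dd h\ge\gamma e^{-2\gamma a(B+1)},\qquad L_a:=16a\,e^{-K(a^2)}\psi_a,\qquad N_a:=\delta^2Z_A^2L_a.\]
Note that $\log L_a=O(a^3)$.

We first consider the mirrors. For $t\ge0$ we have $3\gamma A\le U_A'(t)\le5\gamma A$, because $f\le\gamma$ and $f(t-s^2+2A|s|)=\gamma$ for $1\le|s|\le2A-1$. By Lemma \ref{lem_bounds}(i), $V\ge U_A(h)+3\gamma A\zeta^2$ everywhere, and $V\le U_A(h)+C$ if $|\zeta|\le A^{-2}$. With $W=\int f(h)e^{-U_A(h)}\dd h$ this gives:
\[cA^{-2}W\le Z_A\le CW,\qquad\gamma e^{-U_A(B+1)}\le W\le Ce^{-U_A(0)}.\]
As $U_A(0)=2K(A^2)=\frac83\gamma A^3+O(A)$, the statement on $\log N_a$ follows.

Now call a mirror good if $h\le B+2$ and $|\zeta|\le\delta$. Since $f$ is bounded, $w\le C(1+\sqrt h)(1+|\zeta|)$. The bounds above yield:
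\[\int_{\text{not good}}(1+w)\dd\mu_A\le CA^2\big(e^{-cA\delta^2}+e^{-cA}\big)\le Ce^{-ca^4}.\]
By Lemma \ref{lem_bounds}(ii), pairs of mirrors which are not both good contribute $O(e^{-ca^4})=O(L_aa^{-1/2})$ to (\ref{eq_rep}). It remains to show that, for good mirrors and any argument of $J_A$ in $[a,a+\delta]\times[b_\tau,b_\tau+\delta]$:
\begin{equation}
\int_0^\infty I(u)\dd u=L_a\Big(\int f(h+\tau)\,\rho_a(\mathrm{d}h)+O(a^{-1/2})\Big).\label{eq_goal}
\end{equation}

Put $B_1=2B+20$. For $u\ge a^2$, the integral in the exponent in Lemma \ref{lem_bounds}(ii) is at least:
\[\int_{2-a}^{a-2}F(u-x^2)\dd x\ge K(a^2)-16\gamma a+\gamma a(u-a^2).\]
Indeed, at $u=a^2$ the left side is at least $K(a^2)-4F(4a)$, and its derivative for $u\ge a^2$ is $2\gamma(a-2)$. So the range $u>a^2+B_1$ contributes at most $Ca^5\exp(-K(a^2)-2\gamma a(B+2))$, which is $O(L_aa^{-1/2})$.

For $u\le a^2+B_1$, (\ref{eq_alpha}) gives $\alpha=a+O(\delta)$ and $\beta=b_\tau+O(\delta)$. Hence:
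\[h_2=u-a^2+O(a\delta),\qquad h_3=h_2+\tau+O(a\delta),\qquad\frac{\mathrm{d}h_2}{\mathrm{d}u}=1+O(a/A),\qquad\Pi=16a+O(1).\]
The integrand vanishes unless $h_2\ge0$, and in that case $u-a^2$, $h_2$ and $h_3$ are bounded. The integral in Lemma \ref{lem_bounds}(iii) equals $K(u)-T(h_2,\alpha)-T(h_3,\beta)$, and all four terms involving $T$ are $O(1/a)$. Also, $K'(u)=2\gamma a+O(1/a)$ when $u-a^2$ is bounded. Since $a^2\delta=a^{-1/2}$, we find:
\[\Lambda-V-V'=K(a^2)+2\gamma ah_2+O(a^{-1/2}).\]
The Lipschitz condition gives $f(h_3)=f(h_2+\tau)+O(a\delta)$. Substituting $h_2$ for $u$, the range $u\le a^2+B_1$ contributes:
\[16a\,e^{-K(a^2)}\int_0^{B_1+O(a\delta)}f(h)\big(f(h+\tau)+O(a^{-1/2})\big)e^{-2\gamma ah}\dd h.\]
Because $\rho_a([B_1-1,\infty))=O(e^{-ca})$, this proves (\ref{eq_goal}).
\end{proof}

\end{document}
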